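\documentclass[acmsmall,nonacm]{acmart}
\usepackage{amsmath,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\calA}{\mathcal{A}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\sig}{\mathrm{sig}}
\newcommand{\fst}{\mathrm{first}}
\newcommand{\lst}{\mathrm{last}}
\newcommand{\LO}{\mathrm{LO}}
\newcommand{\GJ}{\mathsf{J}}
\newcommand{\GR}{\mathsf{R}}
\newcommand{\GL}{\mathsf{L}}
\newcommand{\eps}{\varepsilon}

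\begin{document}
\title{Decidability of monadic formula equations and axiom schemes over linear orders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A formula equation asks for first-order formulas that make a given formula true in all models when they are substituted for its predicate variables.
We prove that solvability is decidable over the class of all linear orders with unary predicates, provided that the predicate variables are unary.
This holds for solutions with and without parameters.
More generally, every first-order theory of such orders that is axiomatised by finitely many schemes with unary schematic variables is decidable, uniformly in the schemes.
It follows that every finitely axiomatisable temporal logic of linear time with Until, Since and the Stavi connectives is decidable.
With binary predicate variables solvability is undecidable.
The same reduction shows that the polynomial solution problem is undecidable, which answers a question of Hetzl and Kloibhofer.
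\end{abstract}

\maketitle

\section{Introduction}

The search for formulas that satisfy a logical condition is as old as the algebra of logic~\cite{Schroeder}.
Today it appears as the search for loop invariants, for induction formulas, and for solutions of constrained Horn clauses.
Hetzl and Kloibhofer~\cite{HK} treat these tasks uniformly as \emph{formula equations}.
Consider
\begin{equation}\label{eq.runex}
\exists X\, \big(\delta \to X(0) \land \forall u\, (X(u) \leftrightarrow \neg X(u+1))\big), \tag{*}
\end{equation}
where $\delta$ says that $<$ is a discrete linear order with a first and no last element, and $0$ and $u+1$ are defined from $<$.
As a second-order sentence, (*) is valid.
But no first-order formula can take the place of $X$, because it would define the even numbers in $(\Nat,<)$.

The fixed-point theorem of~\cite{HK} closes this gap between validity and solvability for Horn formula equations, by allowing a least fixed-point operator in solutions.
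It leaves us with the question of when a \emph{first-order} solution exists.
Few classes are known in which this can be decided.
In the quantifier-free class of~\cite{EHW} and the affine class of~\cite{HZ}, the solutions contain no quantifiers.

In this paper we decide the question over linear orders with unary predicates, for equations whose predicate variables are unary.
We call such equations \emph{monadic}.
There is no Horn condition, no restriction on first-order quantifiers in the equation or the solution, and no restriction on the order type.

An equation $\exists X\,\psi$ is unsolvable exactly if the axiom scheme $\neg\psi$ is consistent.
So the result is also one about axiom schemes, and we prove it in this form:
\begin{quote}
\emph{Every first-order theory of linear orders with unary predicates that is axiomatised by finitely many monadic schemes, each with or without parameters, is decidable, uniformly in the schemes.}
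\end{quote}
Without schemes this is the classical decidability of linear order~\cite{LL,Rabin}.
For particular schemes, such as induction, transfinite induction and continuity, it holds because the scheme has the same first-order consequences as the corresponding second-order axiom~\cite{Doets}.
That method cannot work in general: the scheme obtained from (*) is consistent, while its second-order version has no model.

The theorem has two further consequences.
Solvability stays decidable modulo any theory of this kind, for instance over finite words or over well-orders.
And all finitely axiomatisable temporal logics of linear time with Until, Since and the Stavi connectives are decidable.
We also show that the restriction to unary variables is necessary.
The short reduction that proves this settles the question from~\cite[Section~5]{HK} whether the decidability of the affine solution problem extends to polynomials: it does not.

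Section~\ref{sec.prelim} collects standard facts, and Section~\ref{sec.feq} relates formula equations to schemes.
The main theorem is proved in Section~\ref{sec.main}.
Section~\ref{sec.app} contains the applications and Section~\ref{sec.undec} the undecidability results.
Related work, including the origin of several ideas in the proof, is discussed in Section~\ref{sec.related}.

\section{Preliminaries}\label{sec.prelim}

\subsection{Chains and types}

A \emph{chain} $x$ over a finite alphabet is a finite or countable linear order in which every position $p$ carries a letter $x(p)$.
Chains are nonempty, except that the parts $x_{<p}$ and $x_{>p}$ before and after $p$ may be empty.
We write $\sum_{i\in I}x_i$ for the ordered sum.
The words \emph{predecessor} and \emph{successor} always mean immediate ones, and both are called \emph{neighbours}.

A chain is \emph{discrete} if every position other than a first one has a predecessor and every position other than a last one has a successor.
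It is a \emph{shuffle} if it is dense, has no endpoints, and each of its letters occurs between any two positions.
A shuffle is determined up to isomorphism by its set of letters, and its automorphisms act transitively on the positions with a given letter.

A set $D$ of positions is \emph{dominant} if it contains every position that has a neighbour and meets every closed interval $[p,q]$ with $p<q$.
Dominance is preserved by enlarging $D$ and by restricting to a convex set.
In a chain without a first position a dominant set is coinitial, and symmetrically.

\emph{Definable} means first-order definable without parameters, by the same formulas in all chains under consideration.
Definability \emph{with parameters} refers to a single chain.

The \emph{$m$-type} of a possibly empty chain is given by $\tp_0(x)=\emptyset$ and
\[
\tp_{m+1}(x)=\{(\tp_m(x_{<p}),\,x(p),\,\tp_m(x_{>p})) \mid p\in x\}.
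\]
Two chains have the same $m$-type iff they satisfy the same sentences of quantifier rank at most $m$.
We use three standard facts; see~\cite{Rosenstein,Shelah} for the first two.
\begin{enumerate}
\item[(F1)] The $m$-type of $\sum_{i\in I}x_i$ is determined, effectively, by the $m$-type of the chain $i\mapsto\tp_m(x_i)$.
\item[(F2)] Two discrete orders with at least $2^m$ elements have the same $m$-type if they agree on the existence of a first and of a last element.
\item[(F3)] Satisfiability of monadic second-order sentences in chains is decidable~\cite{Rabin}.
\end{enumerate}
By (F1), the finitely many $m$-types over an alphabet have associative products $\prod_{i\in I}t_i$ indexed by countable linear orders.
In particular they form a monoid, whose unit $1$ is the type of the empty chain, and $t^\omega$ and $t^{\omega^*}$ are defined.
The projection from $(m+1)$-types to $m$-types preserves products.
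By (F2) the monoid is aperiodic: $t^{2^m}=t^{2^m+1}$.

\subsection{Green's relations}

In a monoid $M$ we write $s\leq_\GR t$, $s\leq_\GL t$ and $s\leq_\GJ t$ if $s\in tM$, $s\in Mt$ and $s\in MtM$, respectively.
The associated equivalences are $\GR$, $\GL$ and $\GJ$, and $\GR(t)$, $\GL(t)$ denote the classes of $t$.
Let $J$ be a $\GJ$-class of a finite aperiodic monoid and let $s,t\in J$.
The following is well known~\cite{Pin}.
\begin{enumerate}
\item[(G1)] If $s\leq_\GR t$ then $s\mathrel{\GR}t$, and likewise for $\GL$. Hence $xs,sy\in J$ implies $xsy\in J$.
\item[(G2)] $\GR(s)\cap\GL(t)$ has exactly one element.
\item[(G3)] $st\in J$ iff the element of $\GL(s)\cap\GR(t)$ is idempotent. If $J$ contains an idempotent, so does each of its $\GR$-classes and $\GL$-classes.
\item[(G4)] For idempotents $e,f\in J$ there are $x,y$ with $f=xy$ and $e=yx$. For types this gives $f^\omega=xe^\omega$ and $f^{\omega^*}=e^{\omega^*}y$.
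\end{enumerate}

\section{Formula equations and axiom schemes}\label{sec.feq}

Let $\calL$ consist of $<$ and finitely many unary predicate symbols, and let $\LO$ be the axioms of linear order.
Let $\psi$ be a first-order sentence over $\calL$ and unary predicate variables $\ov X=X_1,\ldots,X_n$.
We write $\psi[\ov\chi]$ for the result of substituting $\calL$-formulas $\chi_i$ for the $X_i$.

\begin{definition}
The formula $\exists\ov X\,\psi$ is a \emph{monadic formula equation}.
A \emph{solution} modulo an $\calL$-theory $\calT$ is a tuple of first-order formulas $\chi_i(v)$ with $\calT\models\psi[\ov\chi]$.
A \emph{solution with parameters} is a tuple of formulas $\chi_i(v,\ov p)$ with $\calT\models\exists\ov p\,\psi[\ov\chi]$.
\end{definition}

\begin{definition}
The \emph{monadic scheme} $S^0(\psi)$ consists of the sentences $\psi[\ov\chi]$ for all formulas $\chi_i(v)$.
The \emph{monadic scheme with parameters} $S^+(\psi)$ consists of the sentences $\forall\ov p\,\psi[\ov\chi]$ for all formulas $\chi_i(v,\ov p)$, with any number of parameters.
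A \emph{schematic theory} is the union of $\LO$ and finitely many schemes of either sort.
\end{definition}

A single sentence counts as a scheme without predicate variables.

\begin{lemma}\label{lem.dual}
$\exists\ov X\,\psi$ has a solution modulo $\calT$ iff $\calT\cup S^0(\neg\psi)$ is inconsistent.
It has a solution with parameters iff $\calT\cup S^+(\neg\psi)$ is inconsistent.
\end{lemma}
\begin{proof}
A solution refutes an instance of the scheme.
Conversely, compactness turns an inconsistency into tuples $\ov\chi^1,\ldots,\ov\chi^r$ with $\calT\models\exists\ov p\,\bigvee_j\psi[\ov\chi^j]$, where $\ov p$ is empty in the first case.
Let $\ov\chi$ agree with $\ov\chi^j$ for the least $j$ such that $\psi[\ov\chi^j]$ holds.
This case distinction is first-order, and $\ov\chi$ is a solution.
\end{proof}

\begin{example}\label{ex.three}
Equation (*) is unsolvable modulo $\LO$, even with parameters, because first-order logic cannot count modulo two.
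The equation ``$X$ is a singleton'' has a solution with parameters, but none without, because of the automorphisms of $(\mathbb{Z},<)$.

A third obstruction comes from unbounded nesting of limits.
Let $\psi$ say that $X$ is cofinal and that no position is a limit from below of positions in $X$.
In every limit ordinal below $\omega^\omega$ such a set is definable with parameters.
In $\omega^\omega$ such a set exists but is not definable with parameters, since $\omega^\omega$ is an elementary substructure of $\omega_1$, where none exists.
\end{example}

\section{The decidability theorem}\label{sec.main}

This section is devoted to our main result.

\begin{theorem}\label{thm.main}
It is decidable whether a given schematic theory is consistent.
\end{theorem}

We will attach to every chain a finite \emph{profile}, which lists outcomes that definable sets are guaranteed to achieve on it.
We will also show that every profile used is optimal: for each $m$ there is a chain on which formulas of rank $m$ achieve nothing else.
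Profiles are computed by repeatedly merging convex blocks.
This process need not end with a single block.
However, its local patterns eventually repeat.
We can then build blocks that contain all patterns formed by blocks like themselves.
In a sum of such blocks a formula sees only the neighbouring blocks and the two ends, and the optimal profile can be written down.

By taking conjunctions, we may assume that the theory is $\LO\cup S^0(\psi^0)\cup S^+(\psi^+)$, where both formulas use the variables $X_1,\ldots,X_n$ and have quantifier rank at most $k\geq1$.
Let $A$ be the set of truth assignments to the unary predicate symbols and let $B=\{0,1\}^n$.
Let $M_m$ be the monoid of $m$-types over $A$, and let $T$ be the set of $k$-types of nonempty chains over $A\times B$.

\subsection{Profiles and witnesses}

Let $y$ be a chain over $A$.
A \emph{labelling} is a map $y\to B$, and its \emph{value} is the $k$-type of the resulting chain over $A\times B$.
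It is an \emph{$m$-labelling} if the label of $p$ depends only on $(\tp_m(y_{<p}),y(p),\tp_m(y_{>p}))$.
It is an \emph{$m$-labelling with parameters} if there is a finite set of positions such that its restriction to each maximal convex set avoiding them is an $m$-labelling of that set.
Both notions are preserved under restriction to convex sets.
Formulas of rank at most $m$ define $m$-labellings, and with parameters they define $m$-labellings with parameters.

\begin{definition}
A \emph{profile} is a pair $P=(P^0,P^+)$ with $\emptyset\neq P^0\subseteq P^+\subseteq T$.
Profiles are ordered by componentwise inclusion.
An \emph{$m$-witness} for $P$ is a chain over $A$ on which all $m$-labellings have values in $P^0$ and all $m$-labellings with parameters have values in $P^+$.
We write $\calR$ for the set of profiles that have an $m$-witness for every $m$.
\end{definition}

The algorithm will never test membership in $\calR$.

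A \emph{coloured chain} $I$ is a chain over a finite set of colours, each of which carries a profile.
Let $P_i$ be the profile at $i\in I$.
A \emph{choice} is a map $f\colon I\to T$ with $f(i)\in P_i^0$ for all $i$.
An \emph{extended choice} has $f(i)\in P_i^+$ for all $i$ and $f(i)\in P_i^0$ for all but finitely many $i$.
The \emph{value} of $f$ is $\prod_{i\in I}f(i)$.
The \emph{kind} of $i$ consists of its colour and the colours of its predecessor and successor in $I$, with a blank for a missing neighbour.
A map is \emph{uniform} on a subset of $I$ if, on this subset, it depends only on the kind.

\begin{definition}
The profile $V(I)$ of a coloured chain is defined as follows.
\begin{enumerate}
\item $V(I)^0$ consists of the values of the choices that are uniform outside a finite initial and a finite final segment.
\item $V(I)^+$ consists of the values of those extended choices for which finitely many positions can be marked so that on each maximal convex unmarked set the map is a uniform choice.
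\end{enumerate}
\end{definition}

The next two lemmas show that these profiles can be achieved definably and, under a hypothesis, cannot be exceeded.

\begin{lemma}\label{lem.select}
Given a definable class $\calI$ of coloured chains, one can compute a definable map $I\mapsto P(I)$ and definable maps $f_t\colon I\to T$, for $t\in T$, such that for every $I\in\calI$:
\begin{enumerate}
\item $P(I)=V(I')$ for some $I'\in\calI$;
\item for $t\in P(I)^0$, the map $f_t$ is a choice with value $t$;
\item every $t\in P(I)^+$ is the value of an extended choice definable with parameters.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $V_N(I)$ like $V(I)$, with segments and sets of marks of size at most $N$.
The maps allowed in $V_N(I)$ come from a finite list of first-order definitions, with the marks as parameters.
By (F1), $V_N$ is definable.
Since finiteness is expressible, $V$ is definable in monadic second-order logic.
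So $\mathcal V=\{V(I')\mid I'\in\calI\}$ is computable by (F3).

Let the first-order sentence $\sigma_N$ say that $V_N(I)$ lies above a member of $\mathcal V$.
Then $\sigma_N$ implies $\sigma_{N+1}$.
Every $I\in\calI$ satisfies some $\sigma_N$, because $V_N(I)=V(I)$ for large $N$.
By the compactness and L\"owenheim--Skolem theorems, one $\sigma_N$ holds throughout $\calI$.
We find it by (F3), and let $P(I)$ be the first member of $\mathcal V$ below $V_N(I)$ in a fixed enumeration.
Let $f_t$ be given by the first parameter-free definition in the list that yields a choice with value $t$.
\end{proof}

A family $(t_i)_{i\in I}$ in $M_m$, indexed by a coloured chain, is \emph{tame} if for every convex $H\subseteq I$ the map
\[
i\mapsto\Big(\prod_{j\in H,\,j<i}t_j,\ \prod_{j\in H,\,j>i}t_j\Big)
\]
is uniform on $H$ outside a finite initial and a finite final segment of $H$.

\begin{lemma}\label{lem.sum}
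Let $I$ be a coloured chain, and for $i\in I$ let $y_i$ be an $m$-witness for $P_i$ that depends only on the colour of $i$.
If $(\tp_m(y_i))_{i\in I}$ is tame, then $\sum_{i\in I}y_i$ is an $m$-witness for $V(I)$.
The family is tame whenever $I$ is finite, or discrete with a single colour, or a shuffle.
\end{lemma}
\begin{proof}
An $m$-labelling of the sum restricts to an $m$-labelling of each $y_i$, with a value $f(i)\in P_i^0$.
This value depends only on the colour of $i$ and the types of the sums before and after $i$.
By tameness for $H=I$, the value of $f$ lies in $V(I)^0$.

Given an $m$-labelling with parameters, mark the indices whose summands contain a parameter.
There $f(i)\in P_i^+$.
The sum over each maximal convex unmarked set $H$ carries an $m$-labelling.
Apply the preceding argument to $H$ and mark its two exceptional segments as well.
This shows that the value lies in $V(I)^+$.

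Finite families are trivially tame.
In the discrete case, remove the first $2^m$ elements of $H$ if it has a first element, do likewise at the other end, and apply (F1) and (F2).
In a shuffle, remove the endpoints of $H$ and use automorphisms.
\end{proof}

\subsection{Smooth families}

There is one more source of tameness.
It accounts for the third obstruction in Example~\ref{ex.three}.
Let $J$ be a $\GJ$-class of $M_m$ and $e\in J$ an idempotent.
For a countable family $(t_i)_{i\in I}$ in $M_m$, put $l_i=1$ if $i$ is first, $l_i=t_j$ if $i$ has the predecessor $j$, and $l_i=e^\omega$ otherwise.
Define $r_i$ symmetrically, using $e^{\omega^*}$.

\begin{definition}
The family is \emph{smooth} if $\{i\mid t_i\in J\}$ is nonempty and dominant, and $l_it_ir_i\geq_\GJ e$ for all $i$.
\end{definition}

A convex subfamily of a smooth family is smooth as soon as it has a member in $J$.

\begin{lemma}\label{lem.smooth}
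For fixed $J$ and $e$, the product of a smooth family depends only on its first member, or the absence of one, and on its last member, or the absence of one.
\end{lemma}
\begin{proof}
For $t\in J$ let $t'\in\GR(t)\cap\GL(e)$ and $t''\in\GR(e)\cap\GL(t)$.
Then $t'e=t'$ and $et''=t''$.
By (G1)--(G3), $s't''$ is the element of $\GR(s)\cap\GL(t)$ for $s,t\in J$, and so $t't''=t$.
Consider the statement
\begin{equation}\label{eq.smooth}
\text{a smooth family with first member $s\in J$ and last member $t\in J$ has product $s't''$.}
\end{equation}
It is trivial for $m=0$.
We show that \eqref{eq.smooth} for $m$ implies the lemma for $m$, and that the lemma for $m$ implies \eqref{eq.smooth} for $m+1$.

\emph{From \eqref{eq.smooth} to the lemma.}
Fix $i$ with $t_i\in J$.
Put $b=t''$ if there is a last member $t\in J$, put $b=e^\omega$ if there is no last member, and put $b=e^\omega t$ if there is a last member $t\notin J$.
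We claim that $\prod_{j\geq i}t_j=t_i'b$.
The first case is \eqref{eq.smooth}.
In the second, choose a cofinal sequence $i<i_0<i_1<\cdots$ on which the family has a constant value $t\in J$.
Let $q_n$ be the product over $(i_n,i_{n+1}]$.
By \eqref{eq.smooth} we have $tq_n=t$, hence $t''q_n=t''$.
Choose $x$ with $t''x=e$.
Since $t''xt''=t''$ and $q_n\leq_\GL t''$, we have $q_n=q_nxt''$.
Therefore
\[
\prod_{j\geq i}t_j=t_i'\,t''q_0q_1\cdots=t_i'\,(t''q_0x)(t''q_1x)\cdots=t_i'e^\omega .
\]
In the third case the last index has no predecessor, and removing it leads to the second case.

Symmetrically, $\prod_{j\leq i}t_j=at_i''$, where $a=ae$ depends only on the first member or its absence.
Let $p=\prod_{j<i}t_j$.
Multiply $pt_i't_i''=at_i''$ on the right by an $x$ with $t_i''x=e$.
This gives $pt_i'=a$, so the whole product is $ab$.

\emph{From the lemma for $m$ to \eqref{eq.smooth} for $m+1$.}
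Smooth families in $M_{m+1}$ project to smooth families in $M_m$, with respect to the projection of $e$ and its $\GJ$-class.
By (G3) there are $u\in\GR(e)$ and $v\in\GL(e)$ with $us,tv\in J$.
By (G1), prefixing $e,e,u$ and appending $v,e,e$ keeps the family smooth.
If the extended family has product $e$, then the original product lies in $J$, hence in $\GR(s)\cap\GL(t)$.
So it suffices to show that a smooth family that begins and ends with $e,e$ has product $e$.

Choose chains $y_i$ of type $t_i$, with the same chain $E$ at both ends, and let $y=\sum_iy_i$.
Recall that $\tp_{m+1}(y)$ is the set of the triples $(\tp_m(y_{<p}),y(p),\tp_m(y_{>p}))$.
By the lemma for $m$, deleting the first or the last summand leaves a chain with the $m$-type of $E$.
So the positions in these two summands contribute exactly the triples in $\tp_{m+1}(E+E)=e$.

Let $i$ be any other index.
Let $L$ be the one-member family $(l_i)$ if $i$ has a predecessor, and the $\omega$-sequence $e,e,\ldots$ otherwise.
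Define $R$ symmetrically.
Let $c$ be the first member of $L$ and $d$ the last member of $R$.
Both lie in $J$.
Choose $u_i\in\GR(e)$ and $v_i\in\GL(e)$ with $u_ic,dv_i\in J$.
By smoothness and (G1), $l_it_ir_i\in\GR(c)\cap\GL(d)$.
Hence the product of the family
\[
e,\ u_i,\ L,\ t_i,\ R,\ v_i,\ e
\]
lies in $J$, and so it equals $e$ by (G1) and (G2).
The families $(e,u_i,L)$ and $(t_j)_{j<i}$ are smooth, begin with $e$, and have the same last member or none.
By the lemma for $m$, their products have the same projection to $M_m$.
The same holds to the right of $i$.
Thus the triple of every position in $y_i$ belongs to $e$, and $\tp_{m+1}(y)=e$.
\end{proof}

\begin{corollary}\label{cor.tame}
A smooth family indexed by a coloured chain, in which $t_i$ depends only on the colour of $i$, is tame.
\end{corollary}
\begin{proof}
Let $H$ be convex and let $i\in H$ not be an endpoint of $H$.
By dominance, the part of $H$ before $i$ has a member in $J$, so it is smooth.
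Its first member, or the absence of one, does not depend on $i$.
Its last member, or the absence of one, is determined by the kind of $i$.
The part after $i$ is symmetric.
\end{proof}

\subsection{Signatures}

To produce smooth families, we record which local configurations a witness can be made to contain.
For a possibly empty chain $w$, put $\lst(w)=\{\eps\}$ if $w$ is empty, $\lst(w)=\{a\}$ if $w$ has a last position with letter $a$, and
\[
\lst(w)=\{a^\infty\mid a\text{ occurs cofinally in }w\}
\]
otherwise, where $a^\infty$ is a formal symbol.
Define $\fst(w)$ symmetrically.
A \emph{pattern} of $w$ at $p$ is a triple $(\alpha,w(p),\beta)$ with $\alpha\in\lst(w_{<p})$ and $\beta\in\fst(w_{>p})$.
Its \emph{centre} is $w(p)$, and it is \emph{inner} if $\alpha,\beta\neq\eps$.
Every position has a pattern.
If $p$ lies in a convex set $K$ and is not an endpoint of $K$, then $K$ and $w$ have the same patterns at $p$.

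The \emph{signature} $\sig(w)$ is the disjoint union of $\fst(w)$, $\lst(w)$ and the set of patterns of $w$.
It is a definable function of $w$.

\begin{lemma}\label{lem.sig}
\begin{enumerate}
\item If $\sig(x_i)\subseteq\sig(w_i)$ for all $i\in I$, then $\sig(\sum_ix_i)\subseteq\sig(\sum_iw_i)$.
\item Let $I$ be discrete with at least three elements and let all $x_i$ have signature $s$. Then $\sig(\sum_ix_i)$ depends only on $s$ and on which endpoints $I$ has.
\end{enumerate}
\end{lemma}
\begin{proof}
Every letter of $x_i$ is the centre of a pattern, so it occurs in $w_i$.
Hence $\lst(\sum_{H}x_i)\subseteq\lst(\sum_{H}w_i)$ for every convex $H\subseteq I$, whether or not $H$ has a last element, and likewise for $\fst$.
The patterns of a sum arise from those of the summands by replacing $\eps$ on the left with a member of $\lst(\sum_{j<i}x_j)$, and $\eps$ on the right with a member of $\fst(\sum_{j>i}x_j)$.
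This proves (1).
In (2) these replacements depend only on $s$ and on whether $i$ is first, last or neither.
The sets $\fst$ and $\lst$ of the sum are determined by $s$ and the endpoints of $I$.
\end{proof}

\begin{definition}
An \emph{$m$-assignment} is a map $h\colon\calR\to M_m$ that sends each $Q$ to the type of some $m$-witness for $Q$.
A type $t\in M_m$ \emph{displays} a set $s$ under $h$ if there are a chain $w$ over $\calR\cup\{\ast\}$ with $s\subseteq\sig(w)$ and a factorisation $t=\prod_{i\in w}t_i$ such that $t_i=h(w(i))$ whenever $w(i)\neq\ast$.

A pair $(P,s)$ is \emph{realisable} if, for every $m$ and every $m$-assignment $h$, the type of some $m$-witness for $P$ displays $s$ under $h$.
If $\Pi$ is a set of inner patterns and $(P,\Pi)$ is realisable, we say that $P$ \emph{absorbs} $\Pi$.
\end{definition}

Since $m$-assignments exist, realisability of $(P,s)$ implies $P\in\calR$.
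If $t$ displays a set of inner patterns under $h$, so does every type $\leq_\GJ t$: add a letter $\ast$ at each end of $w$.

\begin{lemma}\label{lem.absorb}
Let $(P,s)$ be realisable and let $s$ contain a pattern with centre $Q$.
If $Q$ absorbs $\Pi$, so does $P$.
\end{lemma}
\begin{proof}
Given $h$, change its value at $Q$ to the type of a witness that displays $\Pi$ under $h$.
Call the result $h'$.
Some witness for $P$ has a type that displays $s$ under $h'$.
This type is $\leq_\GJ h'(Q)$, so it displays $\Pi$ under $h$.
\end{proof}

\subsection{Evaluated condensations}

Let $\calZ$ be a definable class of chains over an alphabet $\Lambda\subseteq\calR$.
These are coloured chains, each letter being its own profile.
A \emph{condensation} is an equivalence relation with convex classes, which we call \emph{blocks}.

\begin{definition}
An \emph{evaluated condensation} of $\calZ$ consists of a definable condensation, a definable assignment of a profile $P(K)$ to each block $K$, and definable maps $f_t\colon z\to T$ for $t\in T$.
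For every block $K$ of every $z\in\calZ$ we require:
\begin{enumerate}
\item[(E1)] For $t\in P(K)^0$, the restriction of $f_t$ to $K$ is a choice with value $t$. Every $t\in P(K)^+$ is the value of an extended choice on $K$ that is definable in $z$ with parameters.
\item[(E2)] The pair $(P(K),\sig(K))$ is realisable.
\end{enumerate}
It is an \emph{evaluation} of $\calZ$ if every $z\in\calZ$ is a single block.
\end{definition}

The \emph{trivial} evaluated condensation has singleton blocks, with their letters as profiles.
The \emph{quotient} of $z$ is the chain of its blocks, coloured by the pairs $(P(K),\sig(K))$.
First-order properties of the quotient translate into first-order properties of $z$.

A choice $f$ on a convex part of the quotient \emph{lifts} to a choice on the union of its blocks: use $f_{f(K)}$ on the block $K$.
An extended choice lifts to an extended choice, by using the second half of (E1) on finitely many blocks.
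Lifting preserves the value and preserves definability, with parameters in the extended case.

\begin{lemma}\label{lem.merge}
Let an evaluated condensation and a coarser definable condensation be given.
Suppose that each new block, as a part of the old quotient, has at most five elements, or is discrete with a single colour, or is a shuffle.
Then the coarser condensation can be evaluated effectively.
\end{lemma}
\begin{proof}
Sort these parts into finitely many definable classes $\calI$.
Each isomorphism type of size at most five, and each isomorphism type of shuffle, forms one class.
The longer discrete chains are sorted by their colour and by which endpoints they have.
Apply Lemma~\ref{lem.select} to each class.
Give the new block $K=\sum_{i\in I}K_i$ the profile $P(I)=V(I')$, where $I'$ is in the class of $I$.
Lifting yields (E1).

For (E2), let $h$ be an $m$-assignment.
The chains $I$ and $I'$ have the same colours.
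For each such colour $(Q,s)$ take an $m$-witness for $Q$ whose type displays $s$ under $h$.
By Lemma~\ref{lem.sum}, their sum along $I'$ is an $m$-witness for $V(I')$.
By Lemma~\ref{lem.sig}, its type displays $\sig(K)$.
\end{proof}

A block that is not merged with another one keeps its colour.

\begin{lemma}\label{lem.grow}
From an evaluated condensation one can compute a coarser one in whose quotients the blocks that contain at least two old blocks are dominant.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem.merge} several times.
A block is \emph{single} as long as it is one of the old blocks.
\begin{enumerate}
\item Merge two blocks if the closed interval between them is discrete and has one colour. This is an equivalence relation with discrete classes. Afterwards, adjacent single blocks have different colours.
\item For each ordered pair of distinct colours $c,d$ in turn, merge every single block of colour $c$ with its successor if that is single and has colour $d$. These pairs are disjoint. Afterwards, no two single blocks are adjacent.
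\item Merge two blocks if they lie in a common open interval that is a shuffle of single blocks. Two such intervals that overlap have the same colours, and their union is again such an interval. So the merged parts are shuffles.
\item Merge each single block that has a neighbour with its successor, if there is one, and otherwise with its predecessor. That neighbour is not single, so at most three blocks are merged into one.
\end{enumerate}
After step (3), no closed interval with at least two elements consists of single blocks.
Such an interval would be dense by step (2), and an open subinterval with the fewest colours would be a shuffle, which would have been merged.
Step (4) preserves this property and leaves no single block with a neighbour.
\end{proof}

Let $\Gamma\subseteq\Lambda\subseteq\calR$, and let $\Pi$ be a set of inner patterns over $\Lambda$.
We write $\calZ(\Lambda,\Gamma,\Pi)$ for the class of chains over $\Lambda$ whose inner patterns lie in $\Pi$ and in which the positions with letters in $\Gamma$ are dominant.
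It is definable and closed under nonempty convex subsets.
A block $K$ is \emph{$\Pi$-full} if it contains a letter from $\Gamma$ and $\Pi\subseteq\sig(K)$.

\begin{lemma}\label{lem.full}
From evaluations of $\calZ(\Lambda,\Gamma,\Pi\setminus\{\pi\})$ for all $\pi\in\Pi$, one can compute an evaluated condensation of $\calZ(\Lambda,\Gamma,\Pi)$ in which the $\Pi$-full blocks are dominant.
\end{lemma}
\begin{proof}
In the trivial condensation the $\emptyset$-full blocks are dominant.
Suppose that the $\Pi_0$-full blocks of an evaluated condensation $\sim$ are dominant, where $\Pi_0\subseteq\Pi$, and let $\pi\in\Pi\setminus\Pi_0$.
Call a block \emph{special} if $z$ has the pattern $\pi$ at one of its positions.
Merge each maximal convex set of non-special blocks.
The merged blocks belong to $\calZ(\Lambda,\Gamma,\Pi\setminus\{\pi\})$, so relativising the given evaluation to them yields an evaluated condensation $\sim_1$.

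Apply Lemma~\ref{lem.grow} twice.
A block that grows in the second application contains at least four $\sim_1$-blocks.
Indeed, it consists either of infinitely many blocks of the first application, or of at least two that have neighbours and have therefore grown.
So the blocks $K$ that contain $\sim_1$-blocks $K_1<K_2<K_3<K_4$ are dominant.

The interval $[K_2,K_3]$ contains a special block, and none of its positions is an endpoint of $K$.
Hence $\pi\in\sig(K)$.
Also, $K$ contains two $\sim$-blocks and therefore a $\Pi_0$-full one.
So $K$ is $(\Pi_0\cup\{\pi\})$-full.
Repeat until $\Pi$ is exhausted.
\end{proof}

The next lemma deals with the two ends of a chain.
The \emph{core} of $z$ is what remains after deleting the first block and its successor, and the last block and its predecessor, as far as these exist.

\begin{lemma}\label{lem.ends}
Let an evaluated condensation of $\calZ=\calZ(\Lambda,\Gamma,\Pi)$ be given.
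Suppose that to every core $C$ with at least two blocks we have definably assigned a profile $P(C)$ and maps that satisfy \textup{(E1)} for $C$, and that the following holds.
\begin{enumerate}
\item[\textup{(E3)}] For every $m$-assignment $h$, some $m$-witness for $P(C)$ has a type $\prod_{i\in W}t_i$ in which some factor $t_i$ displays $\Pi$ under $h$. If $C$ has no first block, then $W$ has no first element and such factors occur coinitially. The same holds at the other end.
\end{enumerate}
Then one can compute an evaluation of $\calZ$.
\end{lemma}
\begin{proof}
If the core has at most one block, then $z$ has at most five, and Lemma~\ref{lem.merge} applies.
Otherwise $z$ is the sum of its core and at most four outer blocks.
Let $I$ be the finite chain of these parts, with distinct colours carrying their profiles, and put $P(z)=V(I)$.
Lifting gives (E1).

For (E2), fix $h$.
Take the witnesses given by (E2) for the outer blocks and by (E3) for the core.
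By Lemma~\ref{lem.sum}, their sum is a witness for $P(z)$.
For an outer block $K$, let $w_K$ be the chain by which $\sig(K)$ is displayed.
Obtain $w_C$ from $W$ by replacing each index whose factor displays $\Pi$ with a chain by which it does so, and every other index with $\ast$.
Let $w$ be the sum of $w_C$ and the $w_K$, in the order of $I$.
We show $\sig(z)\subseteq\sig(w)$.

The inner patterns of $z$ lie in $\Pi$, so they are patterns of $w_C$ and of $w$.
No position of $C$ is an endpoint of $z$, so every letter $a$ of $C$ is the centre of a pattern in $\Pi$.
Hence, if $C$ has no first block, then $a^\infty\in\fst(w_C)$ for all such $a$, and $\fst(C)\subseteq\fst(w_C)$.
This settles the left end if $z$ has no first block.

Otherwise write $z=K+z_1$ and $w=w_K+w_1$, where $K$ is the first block.
Then $\fst(z_1)\subseteq\fst(w_1)$, because $z_1$ begins either with a second outer block or with a core that has no first block.
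Together with $\sig(K)\subseteq\sig(w_K)$, this shows that $\fst(z)$ and the patterns at a first position of $z$ belong to $\sig(w)$.
The right end is symmetric.
\end{proof}

\subsection{Proof of the decidability theorem}

We first treat the case in which the merging process can stop.

\begin{lemma}\label{lem.stop}
If every letter of $\Gamma$ absorbs $\Pi$, then one can compute an evaluation of $\calZ(\Lambda,\Gamma,\Pi)$.
\end{lemma}
\begin{proof}
We apply Lemma~\ref{lem.ends} to the trivial condensation.
Consider the chains over $\Lambda$ with at least two positions in which the $\Gamma$-positions are dominant and every pattern becomes a member of $\Pi$ after a suitable replacement of its entries $\eps$.
They form a definable class that contains all cores with at least two positions.
Split it into four classes according to the existence of endpoints, and apply Lemma~\ref{lem.select}.
This gives (E1) and a profile $P(C)=V(I)$, where $I$ is in the same class as $C$.

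To prove (E3), let $h_0=h$ be an $m$-assignment.
For $Q\in\Gamma$, let $h_{j+1}(Q)$ be the type of an $m$-witness for $Q$ that displays $\Pi$ under $h_j$.
For other $Q$, let $h_{j+1}(Q)=h_j(Q)$.
Let $\Gamma_0\neq\emptyset$ be the set of letters from $\Gamma$ that occur in $I$.
Each of them is the centre of a pattern in $\Pi$, so $h_{j+1}(Q)\leq_\GJ h_j(R)$ for all $j$ and all $Q,R\in\Gamma_0$.
By finiteness we can fix $1\leq j<j'$ with $h_j=h_{j'}$.
Then
\[
h_j(Q)=h_{j'}(Q)\leq_\GJ h_{j+1}(Q)\leq_\GJ h_j(R)\qquad(Q,R\in\Gamma_0).
\]
So all $h_j(Q)$ and $h_{j+1}(Q)$ with $Q\in\Gamma_0$ lie in one $\GJ$-class $J$.
In particular, some $g\in J$ displays $\Pi$ under $h_j$.

We show that the family $t_i=h_j(I(i))$ is smooth.
Its members in $J$ are dominant.
Given $i$, choose a pattern $(\alpha,I(i),\beta)$ at $i$ in which every entry of the form $Q^\infty$ has $Q\in\Gamma_0$.
This is possible by dominance.
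Complete it to a member of $\Pi$.
An occurrence of that member in the chain displayed by $g$ gives a factorisation $g=ut_iv$.
\begin{itemize}
\item If $\alpha$ is a letter $Q$, then $u\leq_\GL h_j(Q)$.
\item If $\alpha=Q^\infty$, then $u$ is a countable product without a last factor, in which $h_j(Q)$ occurs cofinally. By Ramsey's theorem $u=u_0f^\omega$ for an idempotent $f\leq_\GJ h_j(Q)$. Since $g\leq_\GJ f$, we have $f\in J$.
\end{itemize}
The same holds for $\beta$ and $v$.
Taking an $i$ that is not first shows that $J$ contains an idempotent $e$: in the first case $h_j(Q)$, $t_i$ and $h_j(Q)t_i$ lie in $J$, and (G3) applies.
By (G4) we now have $u\leq_\GL l_i$ and $v\leq_\GR r_i$ for every $i$.
Hence $l_it_ir_i\geq_\GJ g$, and the family is smooth.

By Corollary~\ref{cor.tame} and Lemma~\ref{lem.sum}, there is an $m$-witness for $V(I)$ of type $\prod_{i\in I}t_i$.
For $Q\in\Gamma_0$ we have $h_j(Q)\leq_\GJ h_1(Q)$, so $h_j(Q)$ displays $\Pi$ under $h$.
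The $\Gamma_0$-positions are dominant in $I$, and $I$ has the same endpoints as $C$.
So (E3) holds with $W=I$.
\end{proof}

\begin{lemma}\label{lem.ind}
Let $\Gamma\subseteq\Lambda\subseteq\calR$ and let $\Pi$ be a set of inner patterns over $\Lambda$.
Let $\calA$ be a collection of sets of inner patterns, each of which is absorbed by every letter of $\Gamma$.
From $(\Lambda,\Gamma,\Pi,\calA)$ one can compute an evaluation of $\calZ(\Lambda,\Gamma,\Pi)$.
\end{lemma}
\begin{proof}
There are finitely many profiles, hence finitely many sets of inner patterns over profiles.
We use induction on the number of such sets outside $\calA$, with a side induction on $|\Pi|$.
If $\Pi\in\calA$, then Lemma~\ref{lem.stop} applies.

Let $\Pi\notin\calA$.
The side induction and Lemma~\ref{lem.full} give an evaluated condensation in which the $\Pi$-full blocks are dominant.
Let $\Lambda'$ be the set of profiles of all blocks of chains in $\calZ(\Lambda,\Gamma,\Pi)$, and let $\Gamma'$ be the set of profiles of the $\Pi$-full ones.
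Both are computable by (F3).
By (E2), $\Lambda'\subseteq\calR$ and every letter of $\Gamma'$ absorbs $\Pi$.
A $\Pi$-full block contains a letter of $\Gamma$, so by Lemma~\ref{lem.absorb} every letter of $\Gamma'$ also absorbs every member of $\calA$.
Let $\Pi'$ consist of all inner patterns over $\Lambda'$.
The main induction, applied with $\calA\cup\{\Pi\}$, gives an evaluation of $\calZ(\Lambda',\Gamma',\Pi')$.

Let $C$ be a core with at least two blocks, and let $C'$ be the chain of the profiles of its blocks.
Then $C'\in\calZ(\Lambda',\Gamma',\Pi')$.
Put $P(C)=P(C')$.
Lifting gives (E1).

For (E3), let $h$ be an $m$-assignment.
Choose an $m$-assignment $h'$ such that $h'(Q)$ displays $\Pi$ under $h$ for all $Q\in\Gamma'$.
By (E2) for $C'$, the type of some $m$-witness for $P(C)$ displays $\sig(C')$ under $h'$, by means of a chain $W$.
Since $C'$ contains a letter of $\Gamma'$, so does $W$.
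If $C'$ has no first position, then $Q^\infty\in\fst(C')\subseteq\fst(W)$ for some $Q\in\Gamma'$, and likewise at the other end.
This is (E3), and Lemma~\ref{lem.ends} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
For $a\in A$, let $P_a^0=P_a^+$ be the set of $k$-types of the one-position chains $(a,b)$ with $b\in B$.
The one-position chain $a$ is an $m$-witness for $P_a$ for every $m$.
So we may identify $A$ with a subset $\Lambda$ of $\calR$.
Choices and extended choices on a chain over $\Lambda$ are then just labellings.

Apply Lemma~\ref{lem.ind} with $\Gamma=\Lambda$, all inner patterns, and $\calA=\emptyset$.
We obtain an evaluation of the class of all chains over $A$.
By (F3) we can compute the set $\mathcal P$ of profiles that it assigns.
We claim that the theory is consistent iff there is a $P\in\mathcal P$ such that all types in $P^0$ satisfy $\psi^0$ and all types in $P^+$ satisfy $\psi^+$.
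This condition is decidable.

If the theory is consistent, it has a countable model $z$.
By (E1), the types in $P(z)^0$ are values of definable labellings of $z$, and those in $P(z)^+$ are values of labellings definable with parameters.
So $P(z)$ satisfies the condition.
Conversely, let $P\in\mathcal P$ satisfy it.
By (E2), $P$ has an $m$-witness for every $m$.
This witness satisfies all instances of the two schemes by formulas of rank at most $m$.
By compactness, the theory is consistent.
\end{proof}

\section{Applications}\label{sec.app}

\subsection{Schematic theories and the monadic solution problem}

\begin{corollary}\label{cor.dec}
Given a schematic theory $\calT$, one can decide
\begin{enumerate}
\item whether a given $\calL$-sentence follows from $\calT$;
\item whether a given monadic formula equation has a solution modulo $\calT$, and whether it has a solution with parameters. If so, one can compute such a solution.
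\end{enumerate}
\end{corollary}
\begin{proof}
For (1), add the negated sentence to $\calT$ and apply Theorem~\ref{thm.main}.
For (2), use Lemma~\ref{lem.dual}.
A solution is found by enumerating candidates and testing them with (1).
\end{proof}

Doets~\cite{Doets} shows that the $\calL$-theories of the following classes, with arbitrary interpretations of the unary predicates, are schematic: the finite orders, the order $\omega$, the well-orders, and the Dedekind complete orders.
The schemes are induction, transfinite induction and the least upper bound principle, with parameters.
So monadic formula equations can be solved effectively over each of these classes.

Over finite orders, the equation that describes the run of a minimal deterministic automaton is solvable iff the accepted language is first-order definable.
The decision problem settled by Sch\"utzenberger, McNaughton and Papert~\cite{Schuetzenberger,MP} is therefore a special case.
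Another is given by the verification conditions of~\cite[Section~6]{HK} for programs whose only variable is an index into a read-only array with entries from a finite set.
For these programs it is decidable whether first-order invariants exist, with arbitrary quantification over the array, that prove a given first-order specification.

\subsection{Temporal logics of linear time}

We consider two settings.
In the first, $\calK$ is the class of all linear orders, and the connectives are Until, Since and the two Stavi connectives.
In the second, $\calK$ is the class of Dedekind complete orders, and the connectives are Until and Since.
In both, temporal formulas translate into first-order formulas, and every first-order formula with one free variable is equivalent over $\calK$ to a temporal formula~\cite{Kamp,GHR}.
Let $\Box\alpha$ express that $\alpha$ holds at all times.
For a temporal formula $\theta$, let $L(\theta)$ be the least set that contains $\theta$ and the formulas valid over $\calK$, and is closed under modus ponens, substitution and the rule $\alpha/\Box\alpha$.
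These sets are the finitely axiomatisable extensions of the logic of $\calK$.

\begin{corollary}
In both settings it is decidable, given $\theta$ and $\alpha$, whether $\alpha\in L(\theta)$.
\end{corollary}
\begin{proof}
We have $\alpha\in L(\theta)$ iff $\Box\theta_1\land\cdots\land\Box\theta_r\to\Box\alpha$ is valid over $\calK$ for some substitution instances $\theta_i$ of $\theta$.
Indeed, all such $\alpha$ are derivable, and they include the axioms and are closed under the rules.
Variables that do not occur in $\alpha$ can be replaced by $\bot$ in the $\theta_i$.
Let $\calL$ have a unary predicate for each variable of $\alpha$.
Let $\psi$ be the translation of $\Box\theta$, with predicate variables in place of its propositional variables.
By expressive completeness and compactness, $\alpha\in L(\theta)$ iff the translation of $\Box\alpha$ follows from $S^0(\psi)$ and the $\calL$-theory of $\calK$.
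Together they form a schematic theory, so Corollary~\ref{cor.dec} applies.
\end{proof}

We do not assume that $L(\theta)$ is complete for any class of orders.

\section{Binary variables and the polynomial solution problem}\label{sec.undec}

A formula equation is \emph{Horn} if it is an existentially quantified conjunction of universally closed clauses, each with at most one positive occurrence of a predicate variable; side conditions without predicate variables are allowed~\cite{HK}.
The \emph{polynomial solution problem} asks, given $\exists\ov X\,\forall\ov u\,\varphi$ with $\varphi$ quantifier-free in the language of rings, whether it can be made true in $\Rat$ by substituting conjunctions of polynomial equations, of any degree, for $\ov X$.
Its affine counterpart is decidable~\cite{HZ,HK}.

\begin{theorem}\label{thm.undec}
The following problems are undecidable, already for Horn formula equations with predicate variables of arity at most two:
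\begin{enumerate}
\item solvability modulo $\LO$, with or without parameters;
\item the polynomial solution problem, even if all terms in the equation are affine.
\end{enumerate}
\end{theorem}
\begin{proof}
Halting of a deterministic two-counter machine, started in state $q_0$ with both counters zero, is undecidable~\cite{Minsky}.
Describe each transition from $q$ to $q'$ by a conjunction $\rho(c,d,c',d')$ of conditions such as $c=0$, $c\neq0$, $c'=c$, $c'=c+1$ and $c=c'+1$.
Take binary variables $X_q,Y_q$ and unary variables $E,O$.
The clauses are $X_{q_0}(0,0)$, $Y_{q_0}(0,0)$, $E(0)$ and, for all transitions and states,
\begin{align*}
X_q(t,c)\land Y_q(t,d)\land\rho &\to X_{q'}(t+1,c'), & X_q(t,c)\land E(t)&\to O(t+1),\\
X_q(t,c)\land Y_q(t,d)\land\rho &\to Y_{q'}(t+1,d'), & X_q(t,c)\land O(t)&\to E(t+1),\\
E(t)\land O(t)&\to\bot.
\end{align*}
For (1), express $0$ and $+1$ by $<$, and add the sentence $\delta$ from (*) as a hypothesis to every clause.

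In the least relations closed under these clauses, $X_q$ and $Y_q$ record the two counters at the times $t$ at which the machine is in state $q$.
The set $E$ contains only even numbers and $O$ only odd ones.
If the machine halts, all these relations are finite sets of tuples of numerals.
They are first-order definable in the models of $\delta$ and are zero sets of polynomials over $\Rat$.
So they give a solution in both settings.

If the machine does not halt, then in every solution $E$ contains all even numbers, $O$ contains all odd numbers, and the two are disjoint.
This is impossible.
A subset of $(\Nat,<)$ definable with parameters is finite or cofinite, and the zero set of univariate polynomials is finite or all of $\Rat$.
\end{proof}

\section{Related Work}\label{sec.related}

\paragraph{Formula equations.}
Our terminology follows~\cite{HK}, and (*) is a variant of their example of a valid but unsolvable equation.
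Decision procedures for quantifier-free solutions are given in~\cite{EHW,HZ}.
In our setting the main difficulty is that no bound on the quantifier rank of a solution is given in advance.

\paragraph{Theories of linear order.}
Condensations into sums, iterations and shuffles go back to L\"auchli and Leonard~\cite{LL} and are central in~\cite{Shelah,Doets}.
Doets' work is the closest predecessor of Theorem~\ref{thm.main}.
It treats individual schemes and shows that they capture the first-order consequences of their second-order versions.
Rabin's theorem~\cite{Rabin}, which we use as a subroutine, concerns quantification over all subsets of a countable order.
It does not distinguish (*) from a solvable equation.

\paragraph{Separation and uniformisation.}
First-order separability of regular languages is decidable for finite words, $\omega$-words and countable ordinal words~\cite{Henckell,PZ,CGM}.
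From this work we take the plan of pairing a definable approximation with witnesses for its optimality.
Removing one pattern at a time adapts Wilke's induction on the alphabet~\cite{Wilke}.
The first two steps of Lemma~\ref{lem.grow} are the block and pair compression of Je\.z~\cite{Jez}.
Lemma~\ref{lem.smooth} is closely related to the identities that characterise first-order logic on countable words~\cite{CS}.
Uniformisation in monadic second-order logic~\cite{LS,MS,CR} also asks for definable witnesses, but allows second-order definitions.

\paragraph{Temporal logic.}
For the language with only ``sometime in the future'' and ``sometime in the past'', all finitely axiomatisable logics of linear time are decidable, and the consistent ones are coNP-complete~\cite{LW}.
That language is much weaker than first-order logic.

\paragraph{Existence of invariants.}
Theorem~\ref{thm.undec} uses the familiar idea that a finite run is its own invariant while an infinite run forces an over-approximation.
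Monniaux uses it for polyhedra~\cite{Monniaux19,Monniaux26}.
Strongest polynomial invariants are computable for affine programs without guards, but not for polynomial programs~\cite{HOPW}.

\section{Conclusion}

Over linear orders with unary predicates, the first-order solvability of formula equations is decidable for unary predicate variables and undecidable for binary ones.
The positive result makes every theory of such orders with finitely many monadic schemes decidable, whether or not the schemes have a model in the second-order sense.

Two questions remain.
Our proof gives no complexity bound, since Lemma~\ref{lem.select} uses compactness.
And we do not know whether the result on temporal logics holds for Until and Since alone over all linear orders, where these connectives are not expressively complete.

\end{document}
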